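# The Robust Value Space, One Interval at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The value functions attained by stationary policies form a set whose shape matters for policy optimization. For robust Markov decision processes with $s$-rectangular uncertainty, Wang et al. (2022) describe this set through unions and intersections of conic regions. In this paper, we give a short proof of their theorem under the same hypotheses. The idea is to hold a candidate value vector fixed and let the action distribution at one state vary. The worst-case one-step return then sweeps out an interval, and the vector is attainable exactly when each coordinate lies in its interval. The two endpoints give the two unions in the theorem. The proof uses a geometric series and the intermediate value theorem, and assumes no result on robust dynamic programming. We also recover the reduction of the uncertainty set to its extreme points.

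## 1. Introduction

Many reinforcement learning algorithms move from one policy to another, and so trace a path in the set of attainable value functions. For a Markov decision process (MDP), Dadashi et al. (2019) show that this *value space* is a polytope, which need not be convex. Their description has since been used to design a variant of policy iteration (Wu & De Loera, 2022).

In a robust MDP (RMDP), a policy is judged by its worst performance over a set of transition kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013). The main theorem of Wang et al. (2022) describes the resulting value space for every compact $s$-rectangular uncertainty set, convex or not. Its proof starts from a cited result on worst-case kernels and passes through five lemmas and a corollary about subsets of $\mathbb R^{\mathcal S}$. In one of these, a mixture of two policies is constructed explicitly so that a conic hypersurface passes through a prescribed point.

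In this work, we reduce the theorem to a question about real numbers. Fix a vector $x$ and a state $s$, and consider the worst-case return from acting once at $s$ and then receiving $x$. This return is a continuous function of the action distribution, so its range is an interval. A single inequality shows that the left endpoint comes from a deterministic action. Under $(s,a)$-rectangularity, the inequality is an equality, and the right endpoint comes from a deterministic action too. The theorem says that $x$ is attainable if and only if every $x_s$ lies between the two endpoints at $s$.

Proofs are collected in the Appendix. Appendix A.1 contains the entire proof of the main theorem.

## 2. Preliminaries

We recall MDPs in Section 2.1 and RMDPs in Section 2.2. Section 2.3 defines the sets that appear in the theorem, in the notation of Wang et al. (2022).

*Notations.* Vectors are compared coordinate by coordinate. We write $\Delta_{\mathcal U}$ for the probability simplex on a finite set $\mathcal U$, $\mathbf e_s$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The convex hull and the set of extreme points are denoted by $\mathbf{conv}$ and $\mathbf{ext}$.

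### 2.1. Markov Decision Processes

Fix finite non-empty sets $\mathcal S$ of states and $\mathcal A$ of actions, rewards $r_{s,a}\in\mathbb R$, and a discount factor $\gamma\in[0,1)$. A kernel $P$ consists of distributions $P_{s,a}\in\Delta_{\mathcal S}$, and $P_s=(P_{s,a})_{a\in\mathcal A}$ is its block at $s$. A policy $\pi\in\Pi=(\Delta_{\mathcal A})^{\mathcal S}$ selects a distribution $\pi_s$ at each state. The choice of $\pi_s$ concentrated on action $a$ is written $d_{s,a}$.

Let $r^\pi$ be the vector with entries $r^{\pi_s}=\sum_a\pi_{s,a}r_{s,a}$, and let $P^\pi$ be the stochastic matrix with rows $\sum_a\pi_{s,a}P_{s,a}$. The value function is

$$V^{\pi,P}=\sum_{t\ge0}(\gamma P^\pi)^t r^\pi=(I-\gamma P^\pi)^{-1}r^\pi. \tag{1}$$

Equivalently, it is the unique solution of $x=r^\pi+\gamma P^\pi x$.

### 2.2. Robust Markov Decision Processes

Throughout, an *uncertainty set* $\mathcal P$ is a non-empty compact set of kernels. It is *$s$-rectangular* if it is a product $\prod_s\mathcal P_s$ of sets of blocks. It is *$(s,a)$-rectangular* if, in addition, each $\mathcal P_s$ is a product $\prod_a\mathcal P_{s,a}$. The robust value function is defined at each state by

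$$V^{\pi,\mathcal P}(s)=\min_{P\in\mathcal P}V^{\pi,P}(s).$$

We do not assume that one kernel attains all of these minima.

### 2.3. Value Spaces and Conic Regions

The value space and the robust value space are

$$\mathcal V^P=\{V^{\pi,P}\mid\pi\in\Pi\},\qquad \mathcal V^{\mathcal P}=\{V^{\pi,\mathcal P}\mid\pi\in\Pi\}.$$

With $L^{\pi_s,P_s}=\mathbf e_s-\gamma\sum_a\pi_{s,a}P_{s,a}$, define the half-spaces

$$\mathcal H_+^{\pi_s,P_s}=\{x\mid\langle x,L^{\pi_s,P_s}\rangle\ge r^{\pi_s}\},\qquad 
\mathcal H_-^{\pi_s,P_s}=\{x\mid\langle x,L^{\pi_s,P_s}\rangle\le r^{\pi_s}\},$$

and the regions

$$\mathcal C_+^{\pi_s,\mathcal P_s}=\bigcup_{P_s\in\mathcal P_s}\mathcal H_+^{\pi_s,P_s},\qquad 
\mathcal C_-^{\pi_s,\mathcal P_s}=\bigcap_{P_s\in\mathcal P_s}\mathcal H_-^{\pi_s,P_s}.$$

Since $\langle\mathbf 1,L^{\pi_s,P_s}\rangle=1-\gamma$, the point $\frac{r^{\pi_s}}{1-\gamma}\mathbf 1$ lies on the boundary of each of these half-spaces. Both regions are therefore cones with this apex. Their intersection is the *conic hypersurface* of Wang et al. (2022).

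## 3. The Non-robust Case Revisited

The idea is easiest to see with a single kernel. For $x\in\mathbb R^{\mathcal S}$, write

$$q_{s,a}(x,P_s)=r_{s,a}+\gamma\langle P_{s,a},x\rangle.$$

By Eqn. (1), $x=V^{\pi,P}$ if and only if each $x_s$ is the $\pi_s$-weighted average of the numbers $q_{s,a}(x,P_s)$. A number is a weighted average of a finite list exactly when it lies between the smallest and largest entries. The weights at different states can be chosen independently, so

$$x\in\mathcal V^P\iff \min_a q_{s,a}(x,P_s)\le x_s\le\max_a q_{s,a}(x,P_s)\quad\text{for all }s.$$

In terms of half-spaces, this reads

$$\mathcal V^P=\bigcap_{s\in\mathcal S}\Big[\Big[\bigcup_{a\in\mathcal A}\mathcal H_+^{d_{s,a},P_s}\Big]\cap\Big[\bigcup_{a\in\mathcal A}\mathcal H_-^{d_{s,a},P_s}\Big]\Big],$$

which is the polytope formula in Section 3 of Wang et al. (2022). In the robust case, the average becomes a minimum of averages, but its range is still an interval.

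## 4. The Interval Description for RMDPs

### 4.1. Backups and the Conic Regions

For an $s$-rectangular uncertainty set, define the *backup* at state $s$ by

$$B_s(x,\pi_s)=\min_{P_s\in\mathcal P_s}\sum_{a\in\mathcal A}\pi_{s,a}\,q_{s,a}(x,P_s). \tag{2}$$

The minimum is attained because $\mathcal P_s$ is compact. Since $\langle x,L^{\pi_s,P_s}\rangle-r^{\pi_s}=x_s-\sum_a\pi_{s,a}q_{s,a}(x,P_s)$, the definitions of the conic regions become

$$\mathcal C_+^{\pi_s,\mathcal P_s}=\{x\mid x_s\ge B_s(x,\pi_s)\},\qquad 
\mathcal C_-^{\pi_s,\mathcal P_s}=\{x\mid x_s\le B_s(x,\pi_s)\}. \tag{3}$$

Backups are linked to values by the robust Bellman equation. This equation is classical (see Section 6), and we prove it directly from Eqn. (1).

**Lemma 1.** *Let $\mathcal P$ be an $s$-rectangular uncertainty set, $\pi\in\Pi$ and $x\in\mathbb R^{\mathcal S}$. Then $x=V^{\pi,\mathcal P}$ if and only if $x_s=B_s(x,\pi_s)$ for all $s$.*

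### 4.2. The Robust Value Space

By Lemma 1, to decide whether $x$ is attainable we only need to know which numbers $B_s(x,\cdot)$ can produce.

**Lemma 2.** *Let $\mathcal P$ be an $s$-rectangular uncertainty set. For every $x$ and $s$,*

$$\{B_s(x,\pi_s)\mid\pi_s\in\Delta_{\mathcal A}\}=\Big[\min_{a\in\mathcal A}B_s(x,d_{s,a}),\ \max_{\pi_s\in\Delta_{\mathcal A}}B_s(x,\pi_s)\Big].$$

*If $\mathcal P$ is $(s,a)$-rectangular, the right endpoint equals $\max_a B_s(x,d_{s,a})$.*

Reading the two endpoints through Eqn. (3) gives the main theorem.

**Theorem 3** (Wang et al., 2022, Section 4.2). *For every $s$-rectangular uncertainty set $\mathcal P$,*

$$\begin{aligned}
\mathcal V^{\mathcal P}
&=\bigcap_{s\in\mathcal S}\Big[\Big[\bigcup_{a\in\mathcal A}\mathcal C_+^{d_{s,a},\mathcal P_s}\Big]\cap\Big[\bigcup_{\pi_s\in\Delta_{\mathcal A}}\mathcal C_-^{\pi_s,\mathcal P_s}\Big]\Big]\\
&\supseteq\bigcap_{s\in\mathcal S}\Big[\Big[\bigcup_{a\in\mathcal A}\mathcal C_+^{d_{s,a},\mathcal P_s}\Big]\cap\Big[\bigcup_{a\in\mathcal A}\mathcal C_-^{d_{s,a},\mathcal P_s}\Big]\Big].
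\end{aligned}$$

*If $\mathcal P$ is $(s,a)$-rectangular, the inclusion is an equality.*

This view also explains why only one union in the first line is finite. The backup is concave in $\pi_s$. A concave function on a simplex attains its minimum at a vertex, but need not attain its maximum at one.

### 4.3. Extreme Points of the Uncertainty Set

Once $x=V^{\pi,\mathcal P}$ is fixed, Lemma 1 shows that a worst-case kernel can be found by minimizing one linear function of $P$. This yields the remaining theorem of Wang et al. without the use of polar cones.

**Theorem 4** (Wang et al., 2022, Section 4.3). *Let $\mathcal P$ be an $s$-rectangular uncertainty set and $\mathcal P^\dagger=\mathbf{ext}(\mathbf{conv}(\mathcal P))$. Then $\mathcal P^\dagger\subseteq\mathcal P$, and $V^{\pi,\mathcal P^\dagger}=V^{\pi,\mathcal P}$ for every policy $\pi$. In particular, $\mathcal V^{\mathcal P^\dagger}=\mathcal V^{\mathcal P}$.*

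The set $\mathcal P^\dagger$ need not be closed, but the proof shows that the minima defining $V^{\pi,\mathcal P^\dagger}$ are attained.

## 5. Discussion

### 5.1. Comparison with the Original Proof

The table matches each part of the original proof of Theorem 3 with its replacement.

| Task | Wang et al. (2022) | This paper |
|---|---|---|
| Find a kernel that is worst at all states at once | Cited from Ho et al. (2021) | Not assumed |
| Identify $V^{\pi,\mathcal P}$ by state-wise conditions | Two lemmas and a corollary, built on that citation | Signs in one series, Eqn. (4) |
| Separate the states | A lemma iterating the distributive law | Choose each $\pi_s$ independently |
| Find a hypersurface through a given point | A lemma with case distinctions and an explicit mixture | Intermediate value theorem |
| Pass to deterministic actions | A lemma with separate arguments for $\mathcal C_+$ and $\mathcal C_-$ | One inequality, Eqn. (5) |

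The largest saving is in the fourth row. The original argument optimizes a ratio of two slacks over a subset of $\mathcal P_s$ to obtain a mixing weight. It then checks that the mixture makes one constraint tight and violates none. Taking the minimum over kernels first turns these two requirements into the single equation $B_s(x,\pi_s)=x_s$. Continuity supplies a solution, so no weight has to be computed.

### 5.2. The Right Endpoint

Wang et al. (2022) show that the infinite union in Theorem 3 is contained in $\bigcap_{P_s\in\mathcal P_s}\bigcup_a\mathcal H_-^{d_{s,a},P_s}$. Applying the usual minimax exchange to the right endpoint in Lemma 2 shows that this bound is exact whenever $\mathcal P_s$ is convex.

**Corollary 5.** *For every $s$-rectangular uncertainty set $\mathcal P$ and every state $s$,*

$$\bigcup_{\pi_s\in\Delta_{\mathcal A}}\mathcal C_-^{\pi_s,\mathcal P_s}=\bigcap_{P_s\in\mathbf{conv}(\mathcal P_s)}\ \bigcup_{a\in\mathcal A}\mathcal H_-^{d_{s,a},P_s}.$$

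## 6. Related Works

Dadashi et al. (2019) derive the value function polytope from their Line Theorem, and Wu & De Loera (2022) relate its boundary to a hyperplane arrangement. The closest work to ours is Wang et al. (2022), which contains the only earlier proof of Theorem 3 that we know of. Theorems 3 and 4 and the state-wise decomposition are theirs. Our Lemma 2 is a scalar counterpart of their two lemmas on unions of cones.

Fixing a candidate solution and asking, row by row, whether admissible coefficients exist is an idea familiar from the theorem of Oettli & Prager (1964) on interval linear systems. Anderson & Montúfar (2026) use interval and parametric systems to describe the value spaces of MDPs and partially observable MDPs. Their equations are linear in the policy, as in our Section 3, whereas the robust backup is in general only concave.

Lemma 1 goes back to Iyengar (2005) and Nilim & El Ghaoui (2005) for $(s,a)$-rectangular sets, and to Wiesemann et al. (2013) for $s$-rectangular sets. See Grand-Clément (2026) for an account that includes non-convex sets. It is commonly proved by contraction. The proof below applies the policy improvement argument of Howard (1960) to the adversary. We claim no novelty for these ingredients. Our contribution is the short derivation of the geometric theorem from them.

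## 7. Conclusion and Future Work

We have shown that the conic description of the robust value space amounts to one interval condition per state, which leads to a short, self-contained proof. The proof of Theorem 3 uses $s$-rectangularity once, to assemble state-wise minimizers into a single kernel. It would be interesting to know what replaces the interval condition for coupled uncertainty sets, where this step can fail.

## Appendix A. Proofs

### A.1. The Main Theorem

**Proof of Lemma 1.** Put $b=(B_s(x,\pi_s))_{s\in\mathcal S}$. By Eqn. (2), $b\le r^\pi+\gamma P^\pi x$ for every $P\in\mathcal P$. Equality holds for a kernel $Q$ made of one minimizing block per state, and $Q\in\mathcal P$ by $s$-rectangularity. By Eqn. (1), every $P$ satisfies

$$V^{\pi,P}-x=\sum_{t\ge0}(\gamma P^\pi)^t\,(r^\pi+\gamma P^\pi x-x). \tag{4}$$

Suppose $x=b$. The terms of this series are non-negative for every $P\in\mathcal P$, and they vanish for $P=Q$. Hence $x=V^{\pi,\mathcal P}$.

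Conversely, suppose $x=V^{\pi,\mathcal P}$. For every $P\in\mathcal P$ we have $V^{\pi,P}\ge x$, and so

$$V^{\pi,P}=r^\pi+\gamma P^\pi V^{\pi,P}\ge r^\pi+\gamma P^\pi x\ge b.$$

Minimizing each coordinate over $P$ gives $x\ge b$. Thus, for $P=Q$, all terms in Eqn. (4) are non-positive. Keeping only the first gives $0\le V^{\pi,Q}-x\le b-x\le0$, so $x=b$. ∎

**Proof of Lemma 2.** The function $B_s(x,\cdot)$ is a minimum of linear functions with uniformly bounded coefficients, so it is Lipschitz. As $\Delta_{\mathcal A}$ is compact and convex, the intermediate value theorem shows that its range is a compact interval. The minimum of a sum is at least the sum of the minima, so

$$B_s(x,\pi_s)\ \ge\ \sum_{a\in\mathcal A}\pi_{s,a}\,B_s(x,d_{s,a}). \tag{5}$$

The right-hand side is an average of the values $B_s(x,d_{s,a})$, so the smallest of them is the left endpoint. Under $(s,a)$-rectangularity, the summands in Eqn. (2) can be minimized independently. Then Eqn. (5) is an equality, and the largest of these values is the right endpoint. ∎

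**Proof of Theorem 3.** The distributions $\pi_s$ can be chosen independently across states. Lemma 1 therefore says that $x\in\mathcal V^{\mathcal P}$ if and only if each $x_s$ lies in the range of $B_s(x,\cdot)$. By Lemma 2, this means

$$\min_{a\in\mathcal A}B_s(x,d_{s,a})\ \le\ x_s\ \le\ \max_{\pi_s\in\Delta_{\mathcal A}}B_s(x,\pi_s)\qquad\text{for all }s.$$

By Eqn. (3), the left inequality says $x\in\bigcup_a\mathcal C_+^{d_{s,a},\mathcal P_s}$, and the right one says $x\in\bigcup_{\pi_s}\mathcal C_-^{\pi_s,\mathcal P_s}$. This proves the first line. Restricting the maximum to the $d_{s,a}$ gives the set in the second line. The restriction cannot increase the maximum, and by Lemma 2 it leaves the maximum unchanged under $(s,a)$-rectangularity. ∎

### A.2. The Remaining Results

Only this subsection uses the following facts about finite-dimensional spaces (Rockafellar, 1970):

- The convex hull of a compact set is compact.
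- A linear function on a non-empty compact convex set attains its minimum at an extreme point.
- If $U$ and $W$ are non-empty compact convex sets and $f$ is affine in each argument, then $\max_U\min_W f=\min_W\max_U f$.

**Proof of Theorem 4.** An extreme point of $\mathbf{conv}(\mathcal P)$ is a convex combination of points of $\mathcal P$, and hence equals one of them. So $\mathcal P^\dagger\subseteq\mathcal P$.

Fix $\pi$ and let $x=V^{\pi,\mathcal P}$. Choose $Q\in\mathcal P^\dagger$ minimizing the linear function $P\mapsto\sum_s(P^\pi x)_s$ over $\mathbf{conv}(\mathcal P)$. Then $Q$ also minimizes it over the product set $\mathcal P$. The summand at $s$ depends only on $P_s$, so $Q$ minimizes every summand. Lemma 1 now gives $r^\pi+\gamma Q^\pi x=x$, that is, $V^{\pi,Q}=x$. Since $V^{\pi,P}\ge x$ for all $P\in\mathcal P^\dagger$, we conclude that $V^{\pi,\mathcal P^\dagger}=x$. ∎

**Proof of Corollary 5.** The objective in Eqn. (2) is affine in $P_s$, so replacing $\mathcal P_s$ by its convex hull does not change the minimum. Exchanging the maximum and the minimum gives

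$$\max_{\pi_s\in\Delta_{\mathcal A}}B_s(x,\pi_s)=\min_{P_s\in\mathbf{conv}(\mathcal P_s)}\ \max_{a\in\mathcal A}\ q_{s,a}(x,P_s).$$

The two sets in the corollary consist of those $x$ for which $x_s$ is at most the left-hand side and the right-hand side, respectively. ∎
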